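# Global optimality conditions at every rank for low rank SDP relaxations of the max cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rank $r$ relaxation of the max cut problem, in which a quadratic form with matrix $Q$ is minimized over $n$ unit vectors of $\mathbb R^r$. When this problem is equivalent to the semidefinite relaxation, global optimality is certified by one Lagrange multiplier with $Q+\Lambda\succeq0$. We give a necessary and sufficient condition that holds for every $r$ and every $Q$. The single multiplier is replaced by a compact family of multipliers, all with the same dual value, along which no direction of negative curvature can be chosen continuously. We prove that it is enough to use multipliers for which $Q+\Lambda$ has at most
$$k=\max\Big\{0,\Big\lfloor \frac{n-1}{r}-\frac{r+1}{2}\Big\rfloor\Big\}$$
negative eigenvalues, and that, for each $n$ and $r$, no smaller number works for all $Q$. The case $k=0$ is the Barvinok–Pataki theorem. The condition follows from a duality theorem without gap for all rank constrained semidefinite programs whose relaxation is bounded and strictly feasible. For max cut with $k=1$ we also obtain finite certificates for all strict lower bounds, with no bound on their size.

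**Keywords:** semidefinite programming - rank constraints - max cut problem - global optimality conditions - Borsuk–Ulam theorem

## 1 Introduction

The subject of this paper is the certification of global optimality in semidefinite programming (SDP) problems with a rank constraint. Our main example is the relaxation of max cut
$$q_r^*=\min\{\operatorname{trace}(QVV^T):\ \operatorname{diag}(VV^T)=e,\ V\in\mathbb R^{n\times r}\},\tag{1}$$
where $Q$ is a real symmetric matrix. For $r=1$ this is the max cut problem with arbitrary real weights. For $r=n$ it is the usual SDP relaxation, whose value we denote by $z^*$. Barvinok [3] and Pataki [15] proved that $q_r^*=z^*$ whenever $n<(r+1)(r+2)/2$, and the method of Burer and Monteiro [9] rests on this fact.

Grippo, Palagi and Piccialli [13, Proposition 6] showed that a feasible $V$ solves both (1) and the SDP relaxation exactly when some diagonal matrix $\Lambda$ satisfies
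$$(Q+\Lambda)V=0,\qquad Q+\Lambda\succeq0.\tag{2}$$
They compared (2) with the optimality condition of the trust region problem, and observed that no such condition is at hand when $r$ is below the least rank $r_{\min}$ of an SDP solution. Later work has mostly concerned local information. Boumal, Voroninski and Bandeira [7] bounded the number of negative eigenvalues of $Q+\Lambda$ at second order stationary points. Waldspurger and Waters [19] showed that below the Barvinok–Pataki bound such points need not be global minimizers, even for a set of costs of positive measure.

Here we extend (2) to all ranks. The inequality in (2) says that the Hessian of the Lagrangian has no direction of negative curvature. We consider instead a family of multipliers with a common dual value $t$, and require that there be no *continuous* choice of such a direction. Any such family proves that $q_r^*\ge t$. Our main result is a converse: if $r<r_{\min}$, a family exists for $t=q_r^*$, and it can be found among the matrices $Q+\Lambda$ with at least $r$ zero eigenvalues and at most $k$ negative ones. The integer $k$, displayed in the abstract, is best possible. Thus the Barvinok–Pataki bound is the first term of a sequence of exact thresholds, in which each additional negative eigenvalue pays for $r$ additional constraints.

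Topological methods have a long history in this area. Friedland and Loewy [12] and Barvinok [4] used them to find matrices of low rank. The closest work is that of Agrachev [1] and Agrachev and Lerario [2], who compute the homology of the solution set of a quadratic system from the inertia of the linear combinations of its forms. The case of three quadrics is studied further in [5, 16]. The principle that infeasibility leaves a topological trace in the space of multipliers is due to Agrachev.

What is new here is that, for a rank constraint, this trace is already carried by the matrices of nullity at least $r$, a set of codimension $r(r+1)/2$. A dimension count in the whole multiplier space allows about $n/r$ negative eigenvalues. Near the Barvinok–Pataki bound this is of order $\sqrt n$, whereas the correct number is $0$ or $1$. Since (1) includes max cut itself, we do not claim that our condition can be tested efficiently.

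The plan is the following. In Section 2 we state the problem for general linear constraints and define the certificates. In Section 3 we prepare the topological tools, and in Section 4 we prove the duality theorem. Section 5 contains the optimality conditions for (1) and the proof that they are sharp. In Section 6 we give finite certificates for the case $k=1$.

### 1.1 Notation and terminology

The space $\mathcal S^n$ of real symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{trace}(AB)$. All norms are Frobenius or Euclidean. We write $e$ for the vector of ones and $\Lambda=\operatorname{Diag}(\lambda)$.

For $S\in\mathcal S^n$, the numbers of negative and of zero eigenvalues are $\operatorname{ind}S$ and $\operatorname{null}S$. There is a unique decomposition $S=S_+-S_-$ with $S_\pm\succeq0$ and $S_+S_-=0$. The map $S\mapsto S_-$ is continuous and semialgebraic. For the dimension theory of semialgebraic sets we refer to [6].

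Cohomology is Čech cohomology with coefficients in $\mathbb Z_2$, and $H_c^*$ denotes compact supports. We use the following standard facts for compact metrizable pairs [8, 18].

- *Excision.* $H^*(B,B')=H_c^*(B\setminus B')$. If $B\setminus B'$ is semialgebraic, these groups vanish in degrees above its dimension.
- *Continuity.* A class that vanishes on the intersection of a decreasing sequence of compact pairs vanishes on one of them.
- *The Vietoris–Begle theorem.* A continuous surjection $p:\Gamma\to B$ of compact spaces with convex fibres induces isomorphisms $H^*(B,B')\to H^*(\Gamma,p^{-1}B')$.

We also use the Leray–Hirsch theorem and basic properties of Thom and Stiefel–Whitney classes [14, 18].

## 2 Low rank relaxations and their Lagrangian matrices

Let $\mathcal F$ be the set of matrices $X\succeq0$ in $\mathcal S^n$ satisfying $m$ linear constraints
$$\langle A_i,X\rangle=b_i\quad(i\in\mathcal E),\qquad \langle A_i,X\rangle\le b_i\quad(i\in\mathcal I).$$
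Throughout the paper we make the following assumption.

**Assumption A.** *The set $\mathcal F$ is bounded and contains a matrix $X_0\succ0$ that satisfies the inequalities strictly. The matrices $A_i$, $i\in\mathcal E$, are linearly independent.*

It implies $b\ne0$. For $r\ge1$ we set
$$z^*=\min_{X\in\mathcal F}\langle Q,X\rangle,\qquad q_r^*=\min\{\langle Q,VV^T\rangle:\ VV^T\in\mathcal F,\ V\in\mathbb R^{n\times r}\},$$
with $q_r^*=+\infty$ if the second problem is infeasible. Problem (1) corresponds to $m=n$ and $X_0=I$. We define
$$d=m-1-\frac{r(r+1)}2,\qquad k=\max\{0,\lfloor d/r\rfloor\}.\tag{3}$$

A multiplier $\lambda\in\mathbb R^m$ is *admissible* if $\lambda_i\ge0$ for $i\in\mathcal I$. The Lagrangian matrices with dual value $t$ form the polyhedron
$$\mathcal L_t=\Big\{Q+\sum_i\lambda_iA_i:\ \lambda\text{ admissible},\ -b^T\lambda=t\Big\}.$$
They satisfy
$$\langle S,X\rangle\le\langle Q,X\rangle-t\qquad(S\in\mathcal L_t,\ X\in\mathcal F).\tag{4}$$

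By SDP duality under Assumption A, every cost $C\in\mathcal S^n$ has a nonempty convex set of optimal multipliers
$$D(C)=\Big\{\lambda\text{ admissible}:\ C+\sum_i\lambda_iA_i\succeq0,\ \ -b^T\lambda=\min_{X\in\mathcal F}\langle C,X\rangle\Big\}.$$
The graph of $D$ is closed. It is bounded over bounded sets of costs, because the nonnegative quantities $\langle C+\sum_i\lambda_iA_i,X_0\rangle$ and $\lambda_i(b_i-\langle A_i,X_0\rangle)$, $i\in\mathcal I$, add up to $\langle C,X_0\rangle+b^T\lambda$.

We now introduce our substitute for positive semidefiniteness.

**Definition 1 (Essential set)** *A* negative field *on a set $M\subset\mathcal S^n$ is a continuous map $W:M\to\mathbb R^{n\times r}$ such that $\langle S,W(S)W(S)^T\rangle<0$ for all $S\in M$. The set $M$ is* essential *if it has no negative field.*

In Kronecker notation, $W(S)$ is a direction of negative curvature of $S\otimes I_r$. A singleton $\{S\}$ is essential exactly when $S\succeq0$.

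Every negative field satisfies $S_-W(S)\ne0$. Conversely, if a continuous map $W$ satisfies $S_-W(S)\neq0$ on $M$, then $S\mapsto S_-W(S)$ is a negative field.

Essential sets give lower bounds.

**Proposition 1 (Weak duality)** *If $\mathcal L_t$ contains an essential set, then $t\le q_r^*$.*

*Proof.* A feasible $V$ with $\langle Q,VV^T\rangle<t$ would be a constant negative field, by (4). □

**Example.** Consider (1) for the triangle, with $n=3$, $r=1$ and $Q=ee^T-I$. Here $z^*=-3$ and $q_1^*=-2$, so (2) cannot hold. Let $\lambda$ range over the boundary of the triangle $\{\lambda\ge0,\ e^T\lambda=2\}$. With $y_i=e^Tx-x_i$ we have
$$x^T(Q+\Lambda)x=\lambda_1y_2y_3+\lambda_2y_1y_3+\lambda_3y_1y_2 .$$
On the side $\lambda_i=0$ this form is divisible by $y_i$, and it has index one and nullity one. A negative field would therefore give $y_i$ a constant sign $\sigma_i$ along that side. At the three vertices we would need $\sigma_1\sigma_2=\sigma_1\sigma_3=\sigma_2\sigma_3=-1$, which is impossible. Hence this loop of multipliers proves $q_1^*\ge-2$.

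## 3 A cohomological test for essential sets

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{n\times r}$, and let $\tau$ generate $H^{nr}(\mathbb B,\partial\mathbb B)$. For a compact set $M\subset\mathcal S^n$ put
$$K(M)=\{(S,V)\in M\times\mathbb B:\ S_-V=0\},$$
and let $\partial K(M)$ be the part where $V\in\partial\mathbb B$. We define
$$\chi(M)=V^*\tau\in H^{nr}(K(M),\partial K(M)),$$
where $V^*$ denotes pullback by the second projection.

We shall use twice the following observation.

$(\ast)$ *Let $f$ be a map from a compact pair to a ball and its boundary. Suppose that a continuous map $g$ into the interior of the ball satisfies $g\ne f$ everywhere. Then $f$ induces zero in relative cohomology.*

Indeed, moving along the ray from $g$ through $f$ deforms $f$, as a map of pairs, into the boundary.

The next proposition collects the properties of $\chi$.

**Proposition 2** *Let $M,M_1,M_2,\dots$ be compact subsets of $\mathcal S^n$.*

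*(i) If $\chi(M)\ne0$, then $M$ is essential, and $\chi(M')\neq0$ for every compact $M'\supset M$.*

*(ii) Suppose that the $M_j$ are uniformly bounded and $\chi(M_j)\ne0$ for all $j$. Then the set $M_\infty$ of cluster points of sequences $S_j\in M_j$ is compact, and $\chi(M_\infty)\ne0$.*

*(iii) Suppose that $M$ is semialgebraic, $\dim M<(k+1)r$ and $\chi(M)\ne0$. Then $\chi(M')\ne0$ for $M'=\{S\in M:\operatorname{ind}S\le k\}$.*

*(iv) Suppose that every matrix of $M$ has index one and $\chi(M)\neq0$. Then $w_1^r\ne0$ in $H^r(M)$, where $w_1$ is the Stiefel–Whitney class of the bundle of negative eigenlines.*

*Proof.* (i) A negative field can be scaled to take values in the interior of $\mathbb B$. Since $S_-W(S)\ne0$, we have $V\ne W(S)$ on $K(M)$, and $(\ast)$ gives $\chi(M)=0$. The second assertion holds because $\chi(M')$ restricts to $\chi(M)$.

(ii) The closures of the sets $\bigcup_{i\ge j}M_i$ decrease to $M_\infty$. Apply (i) and continuity.

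(iii) The set $M'$ is closed. Over a point of $M\setminus M'$, the fibre of $K(M)$ has dimension at most $nr-(k+1)r$. Hence $K(M)\setminus K(M')$ has dimension less than $nr$. By excision and the exact sequence of a triple, restriction from $(K(M),\partial K(M))$ to $(K(M'),\partial K(M'))$ is injective in degree $nr$.

(iv) Here $K(M)$ is the disc bundle of a subbundle of $M\times\mathbb R^{n\times r}$ whose complement is the sum of $r$ copies of the negative eigenline. The Thom class of the trivial bundle restricts to $w_1^r$ times the Thom class of the subbundle. This restriction is $\chi(M)$. □

We also need a parametrized Borsuk–Ulam theorem. For a bundle over the whole base the argument below is Dold's [10]; see also [17]. We need a version in which the bundle is defined only on an open set.

**Proposition 3** *Let $(B,B')$ be a compact metrizable pair, and let $\theta:B\to[0,\infty)$ and $V:B\to\mathbb R^{n\times r}$ be continuous. On the open set $\{\theta>0\}$, let $E_y\subset\mathbb R^n$ be a continuous family of subspaces of dimension $\rho>r$. Let $\Gamma\subset B\times\mathcal S^n$ consist of the pairs $(y,0)$ with $\theta(y)=0$ and the pairs*
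$$(y,\theta(y)\ell\ell^T)\qquad\text{with}\quad\theta(y)>0,\quad\ell\in E_y,\quad\|\ell\|=1,\quad V(y)^T\ell=0.$$
*Then $\Gamma$ is compact, and the projection $p:\Gamma\to B$ induces an injection $H^*(B,B')\to H^*(\Gamma,p^{-1}B')$.*

*Proof.* The set $\Gamma$ is closed and its second component is bounded, so it is compact. Split $B\setminus B'$ into its open part $O$, where $\theta>0$, and its relatively closed part $C$, where $\theta=0$. Over $C$ the map $p$ is a homeomorphism.

Let $\pi:\mathbb P(E)\to O$ be the projective bundle, and let $w$ be the class of its tautological line bundle. The set $p^{-1}O$ is identified with the zero set of $\ell\mapsto V^T\ell$, a section of $r$ copies of the dual line bundle. Hence $w^r$ vanishes on the complement of this zero set.

Suppose that $\alpha\in H_c^*(O)$ satisfies $p^*\alpha=0$. Then $\pi^*\alpha$ comes from a compactly supported class on that complement, so $w^r\smile\pi^*\alpha=0$. By the Leray–Hirsch theorem,
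$$H_c^*(\mathbb P(E))=\bigoplus_{j=0}^{\rho-1}w^j\smile\pi^*H_c^*(O),$$
with each summand a copy of $H_c^*(O)$. Since $r\le\rho-1$, we get $\alpha=0$.

Finally, compare the exact sequence
$$H_c^{j-1}(C)\to H_c^j(O)\to H_c^j(B\setminus B')\to H_c^j(C)$$
with the corresponding sequence for the preimages under $p$. The map $p^*$ is bijective on the outer terms and injective on the second. By the four lemma it is injective on the third. □

## 4 A duality theorem

Denote by $\xi_1(X)\ge\dots\ge\xi_n(X)$ the eigenvalues of $X\in\mathcal F$, and set $\xi_{n+1}=0$. If $z^*<t<q_r^*$, then $\xi_{r+1}$ is positive on the nonempty compact set $\{X\in\mathcal F:\langle Q,X\rangle\le t\}$. We can therefore define
$$\omega=\max\Big\{\frac{t-\langle Q,X\rangle}{\xi_{r+1}(X)}:\ X\in\mathcal F,\ \langle Q,X\rangle\le t\Big\},\qquad
\beta=2\omega+\frac{\langle Q,X_0\rangle-t+2\omega\|X_0\|}{\xi_n(X_0)} .\tag{5}$$

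The following proposition is the main step. Its proof adds to $Q$ a positive semidefinite penalty, supported on the range of $X$ but of rank smaller by at least $r$, and then asks that $X$ be optimal for the penalized cost.

**Proposition 4** *Let $z^*<t<q_r^*$. Then $\chi(M^0)\ne0$ for*
$$M^0=\{S\in\mathcal L_t:\ \operatorname{null}S\ge r,\ \|S\|\le\beta\}.$$

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal F$, and let $\mathbb D\subset\mathcal S^n$ be a closed ball containing $\mathcal F$ in its interior. For $Y\in\mathbb D$ we write $X=\Pi(Y)$.

*Step 1: the penalty.* For $\rho=r+1,\dots,n$ put $\theta_\rho=\xi_\rho(X)-\xi_{\rho+1}(X)$. Where $\theta_\rho>0$, the span $E_\rho$ of the first $\rho$ eigenvectors of $X$ depends continuously on $Y$ and lies in the range of $X$.

Start from $\mathbb D\times\mathbb B$, with coordinates $(Y,V)$, and apply Proposition 3 successively for $\rho=r+1,\dots,n$. We obtain the compact space $\Gamma$ of tuples $(Y,V,U_{r+1},\dots,U_n)$ such that $U_\rho=0$ if $\theta_\rho=0$, and otherwise
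$$U_\rho=\theta_\rho\ell_\rho\ell_\rho^T,\qquad\ell_\rho\in E_\rho,\quad\|\ell_\rho\|=1,\quad V^T\ell_\rho=0 .$$
Let $\Gamma_1$ and $\Gamma_2$ be the subsets where $Y\in\partial\mathbb D$ and $V\in\partial\mathbb B$, respectively. If $\upsilon$ is the top class of $(\mathbb D,\partial\mathbb D)$, the injectivity in Proposition 3 gives
$$Y^*\upsilon\smile V^*\tau\ne0\quad\text{in }H^*(\Gamma,\Gamma_1\cup\Gamma_2).\tag{6}$$

On $\Gamma$ define $P=\sum_\rho U_\rho\succeq0$. Then $PV=0$, the range of $P$ lies in that of $X$, and
$$\operatorname{trace}P=\xi_{r+1},\qquad
\langle P,X\rangle\ge\sum_{\rho>r}(\xi_\rho-\xi_{\rho+1})\xi_\rho\ge\tfrac12\xi_{r+1}^2 .$$
Set
$$R=\frac{t-\langle Q,X\rangle}{\langle P,X\rangle}\,P\quad\text{if }\langle Q,X\rangle\le t,\qquad R=0\quad\text{otherwise}.$$
The matrix $R\succeq0$ is continuous on $\Gamma$, and $\operatorname{trace}R\le2\omega$. Since $\theta_\rho=0$ for $\rho>\operatorname{rank}X$, we also have
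$$\operatorname{rank}R\le\operatorname{rank}X-r\qquad\text{whenever }\langle Q,X\rangle\le t.\tag{7}$$

*Step 2: the fixed points.* Let $g=\Pi(Y-Q-R)$, and let $Z\subset\Gamma$ be the set where $Y=g$. We claim that $V^*\tau$ is nonzero on $(Z,Z\cap\Gamma_2)$.

Suppose not. By continuity it vanishes on $(N,N\cap\Gamma_2)$ for some closed neighbourhood $N$ of $Z$. Hence it comes from $H^*(\Gamma,N\cup\Gamma_2)$. On the closure $N'$ of $\Gamma\setminus N$ we have $Y\ne g$, and $g$ takes values in the interior of $\mathbb D$. By $(\ast)$, the class $Y^*\upsilon$ vanishes on $(N',N'\cap\Gamma_1)$, so it comes from $H^*(\Gamma,N'\cup\Gamma_1)$. As $N\cup N'=\Gamma$, the product of the two classes is zero. This contradicts (6).

*Step 3: the multipliers.* At a point of $Z$ we have $Y\in\mathcal F$, so $X=Y=\Pi(X-Q-R)$. This means that $X$ minimizes $\langle Q+R,\cdot\rangle$ over $\mathcal F$. If $\langle Q,X\rangle\ge t$, then $R=0$ and $\langle Q,X\rangle=z^*<t$, a contradiction. Thus $\langle Q,X\rangle<t$, and the definition of $R$ gives
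$$\langle Q+R,X\rangle=t .$$

Take any $\lambda\in D(Q+R)$, and put $S=Q+\sum_i\lambda_iA_i$ and $T=S+R\succeq0$. Then $S\in\mathcal L_t$. By (4) we have $\langle T,X\rangle\le0$, so $TX=0$. Since the range of $R$ lies in that of $X$, also $TR=0$. Therefore
$$S_+=T,\qquad S_-=R,\qquad S_-V=0 .$$

The kernel of $S$ contains the orthogonal complement of the range of $R$ within the range of $X$. Hence $\operatorname{null}S\ge r$ by (7). Applying (4) to $X_0$ gives
$$\xi_n(X_0)\operatorname{trace}T\le\langle T,X_0\rangle\le\langle Q+R,X_0\rangle-t,$$
so $\|S\|\le\operatorname{trace}T+\operatorname{trace}R\le\beta$. We have shown that $(S,V)\in K(M^0)$.

Following the device of Eilenberg and Montgomery [11], let $Z'$ be the space of pairs consisting of a point of $Z$ and a multiplier $\lambda\in D(Q+R)$. It is compact, and it maps onto $Z$ with convex fibres. By Step 2 and the Vietoris–Begle theorem, the pullback of $\tau$ to $Z'$, relative to the part where $V\in\partial\mathbb B$, is nonzero. The map $V:Z'\to\mathbb B$ factors through $K(M^0)$, so $\chi(M^0)\ne0$. □

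A dimension count now converts the information on zero eigenvalues into a bound on negative ones.

**Theorem 1 (Strong duality)** *Let Assumption A hold, and let $d,k$ be given by (3). If $z^*<t<q_r^*$, there is a compact set $M\subset\mathcal L_t$ with $\chi(M)\ne0$ and*
$$\operatorname{ind}S\le k,\qquad\operatorname{null}S\ge r\qquad\text{for all }S\in M.\tag{8}$$
*For fixed $t$ and $Q$ outside a set of measure zero, $M$ can be taken semialgebraic of dimension at most $d$. Moreover, for every $Q$,*
$$q_r^*=\sup\big\{t:\ \{S\in\mathcal L_t:\operatorname{ind}S\le k\}\text{ is essential}\big\}.\tag{9}$$

*Proof.* The matrices of nullity at least $r$ have codimension $r(r+1)/2$ in $\mathcal S^n$. Hence the set of pairs $(Q,\lambda)$ with
$$-b^T\lambda=t,\qquad\operatorname{null}\Big(Q+\sum_i\lambda_iA_i\Big)\ge r$$
has dimension $\dim\mathcal S^n+d$. For almost every $Q$, its fibre has dimension at most $d$, and is empty if $d<0$. For such a $Q$ we have $\dim M^0\le d<(k+1)r$, and the first two assertions follow from Propositions 4 and 2(iii).

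For an arbitrary $Q$, choose costs $Q_j\to Q$ outside the exceptional set, and fix $t'\in(t,q_r^*)$. Since $\mathcal F$ is bounded, for large $j$ the SDP value of $Q_j$ is below $t$, and
$$\{X\in\mathcal F:\langle Q_j,X\rangle\le t\}\subset\{X\in\mathcal F:\langle Q,X\rangle\le t'\}.$$
On the latter set $\xi_{r+1}$ is bounded away from zero. So the case already proved applies to $Q_j$, with constants (5) bounded in $j$. Apply Proposition 2(ii) to the resulting sets. Their cluster points lie in $\mathcal L_t$, and they satisfy (8) because both conditions are closed.

For (9), Proposition 1 excludes every $t>q_r^*$. The value $t=z^*$ is allowed, since $\mathcal L_{z^*}$ contains a positive semidefinite matrix. Every $t\in(z^*,q_r^*)$ is allowed by the first assertion and Proposition 2(i). □

We note that $k=0$ exactly when $m<(r+1)(r+2)/2$. By (4), no matrix of $\mathcal L_t$ is positive semidefinite when $t>z^*$. So in this case (9) gives $q_r^*=z^*$, which is the Barvinok–Pataki theorem. The homogenized trust region problem has $r=1$, $m=2$ and $k=0$. With one more quadratic constraint we get $d=k=1$, which is the setting of three quadrics studied in [1, 5, 16].

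## 5 Global optimality conditions

From now on we consider Problem (1), so that
$$m=n,\qquad\mathcal L_t=\{Q+\Lambda:\ -e^T\lambda=t\}.$$
Here the supremum in (9) is attained, and this yields the extension of (2).

**Theorem 2** *Let $Q\in\mathcal S^n$ and $r\ge1$. Let $\bar V$ be feasible for Problem (1), with value $\bar q$. The following statements are equivalent.*

*(i) $\bar V$ is a global minimizer.*

*(ii) There is a compact set $M\subset\mathcal L_{\bar q}$ with $\chi(M)\ne0$, whose matrices have at most $k$ negative eigenvalues.*

*(iii) No direction of negative curvature of $(Q+\Lambda)\otimes I_r$ can be chosen continuously on*
$$\{\lambda:\ -e^T\lambda=\bar q,\ \operatorname{ind}(Q+\Lambda)\le k\}.$$

*If $r\ge r_{\min}$, the set in (ii) can be taken to be a single positive semidefinite matrix. If $r<r_{\min}$, it can be taken to consist of matrices of nullity at least $r$.*

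*Proof.* Proposition 2(i) shows that (ii) implies (iii), and Proposition 1 shows that (iii) implies (i).

Assume (i). If $r\ge r_{\min}$, then $\bar q=z^*$ and $\mathcal L_{\bar q}$ contains a matrix $S\succeq0$. For $M=\{S\}$ we have $K(M)=\{S\}\times\mathbb B$, so $\chi(M)\ne0$.

Let $r<r_{\min}$, so that $z^*<\bar q$. We first prove that
$$q_r^*\le\langle Q,X\rangle+2\xi_{r+1}(X)\sum_{i,j}|q_{ij}|\qquad(X\in\mathcal F).\tag{10}$$
Write $\xi=\xi_{r+1}(X)$. It suffices to find $X'\in\mathcal F$ of rank at most $r$ whose entries differ from those of $X$ by at most $2\xi$. If $\xi\ge1$, take $X'=ee^T$.

If $\xi<1$, let $\tilde X$ be the spectral truncation of $X$ to its $r$ largest eigenvalues. Its entries differ from those of $X$ by at most $\xi$, and $1-\xi\le\tilde X_{ii}\le1$. Put $X'_{ij}=\tilde X_{ij}(\tilde X_{ii}\tilde X_{jj})^{-1/2}$. Then $X'\in\mathcal F$ has rank at most $r$, and
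$$|X'_{ij}-\tilde X_{ij}|=|X'_{ij}|\big(1-(\tilde X_{ii}\tilde X_{jj})^{1/2}\big)\le\xi .$$
This proves (10).

It follows that $\omega\le2\sum_{i,j}|q_{ij}|$ for every cost and every $t\in(z^*,q_r^*)$. Hence the sets constructed in Theorem 1 remain uniformly bounded as $t$ increases to $\bar q$. Proposition 2(ii) gives a compact subset of $\mathcal L_{\bar q}$ that satisfies (8) and has $\chi\ne0$. □

For a strict bound $t\in(z^*,q_r^*)$, an essential semialgebraic set of dimension at most $d$ and index at most $k$ exists for every $Q$. Indeed, take $\delta>0$ with $t+2n\delta<q_r^*$, and apply Theorem 1 at level $t+n\delta$ to a generic $Q'$ with $\|Q'-Q\|\le\delta$. Translate the resulting set by $Q-Q'+\delta I\succeq0$. The translate lies in $\mathcal L_t$. Adding a positive semidefinite matrix does not increase the index and preserves essentiality.

We next relate these sets to the ordinary Lagrange multiplier. A global minimizer $\bar V$ has a unique multiplier $\bar\lambda$, and $\bar S=Q+\bar\Lambda$ satisfies $\bar S\bar V=0$ [13, Proposition 2].

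**Proposition 5** *Let $\bar V$ be a global minimizer of Problem (1). Every essential subset of $\mathcal L_{q_r^*}$ contains $\bar S$. In particular, $\bar S$ has at most $k$ negative eigenvalues.*

*Proof.* For $S=Q+\Lambda\in\mathcal L_t$ define
$$W(S)=\bar V-\frac{S\bar V}{1+\|S\|}.$$
The rows of $\bar V$ are unit vectors and $S\bar V=(\Lambda-\bar\Lambda)\bar V$, so $\|S\bar V\|=\|S-\bar S\|$. Expanding the quadratic form, we find
$$\langle S,W(S)W(S)^T\rangle\le q_r^*-t-\frac{\|S\bar V\|^2}{1+\|S\|}
\le q_r^*-t-\frac{\|S-\bar S\|^2}{1+\|\bar S\|+\|S-\bar S\|}.\tag{11}$$
For $t=q_r^*$, the map $W$ is therefore a negative field on $\mathcal L_t\setminus\{\bar S\}$. The last assertion follows from Theorem 2. □

Thus a certificate passes through the multipliers of all global minimizers. The bound on $\operatorname{ind}\bar S$ is an analogue of Yuan's theorem [20] for two quadratic constraints. For comparison, when $\bar V\bar V^T$ is an extreme point of $\mathcal F$ of rank $r$, the second order analysis of [7] gives the bound $\lfloor(d+1)/r\rfloor$.

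We now show that $k$ cannot be lowered, and that the dimension bound $d$ cannot be lowered below $kr\ge d-r+1$.

**Theorem 3** *Let $n,r$ be such that $k\ge1$. There are $Q\in\m\mathcal S^n$ and $t_0<q_r^*$ with the following properties for all $t\in[t_0,q_r^*]$.*

*(i) Every essential subset of $\mathcal L_t$ contains a matrix of index at least $k$.*

*(ii) Every compact semialgebraic essential subset of $\mathcal L_t$ has dimension at least $kr$.*

*Proof.* We first construct a global minimizer with $\operatorname{ind}\bar S=k$. Let $e_1,\dots,e_r$ and $f_1,\dots,f_k$ be the standard bases of $\mathbb R^r$ and $\mathbb R^k$. Consider the vectors $(p_i,y_i)\in\mathbb R^r\times\mathbb R^k$ of the following four types:
$$(e_a,0),\qquad\Big(\frac{e_a+e_c}{\sqrt2},0\Big)\ \ (a<c),\qquad(e_a,f_j),\qquad\Big(e_1,\frac{f_1+\dots+f_k}{k+1}\Big).$$
There are $r(r+1)/2+kr+1\le n$ of them. Complete the list to length $n$ with copies of $(e_1,0)$.

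Let $U$ be the matrix with rows $(p_i,y_i)$, and let $\bar V$ be the matrix with rows $p_i$. They have ranks $r+k$ and $r$. Let $\Pi_0$ be the orthogonal projector onto the complement of the range of $U$. Let $\Pi_1$ be the orthogonal projector onto the complement of the range of $\bar V$ within that of $U$; it has rank $k$.

We need two facts about matrices with columns in the range of $U$. The rows of such a matrix have the form $Gp_i+Hy_i$.

First, suppose that these rows are unit vectors. The first two types show that $G$ is orthogonal. The row of the fourth type is the average of the unit vectors $Ge_1,\ Ge_1+Hf_1,\dots,Ge_1+Hf_k$. These vectors must then coincide, so $H=0$. Hence the matrix is $\bar VG^T$.

Second, suppose that each row is orthogonal to the corresponding $p_i$. The first two types show that $G$ is skew symmetric, and the third type then gives $H=0$.

We claim that, for some $\gamma>0$,
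$$\|\Pi_1V\|^2\le\gamma\|\Pi_0V\|^2\qquad\text{for all feasible }V.\tag{12}$$
Otherwise there are feasible $V_j$ with $\|\Pi_1V_j\|>j\|\Pi_0V_j\|$. Multiply $V_j$ on the right by an orthogonal matrix that brings it as close as possible to $\bar V$. Since $\Pi_0V_j\to0$, the first fact gives $V_j\to\bar V$. Moreover $V_j\neq\bar V$, and $V_j-\bar V$ is orthogonal to $\bar V\Omega$ for every skew symmetric $\Omega$.

Let $\Delta$ be a cluster point of $(V_j-\bar V)/\|V_j-\bar V\|$. Its rows are orthogonal to the corresponding $p_i$. Also $\Pi_0\Delta=0$, because $\|\Pi_0(V_j-\bar V)\|<\|V_j-\bar V\|/j$. By the second fact, $\Delta=\bar V\Omega$ with $\Omega$ skew symmetric. So $\Delta$ is orthogonal to itself, which contradicts $\|\Delta\|=1$. This proves (12).

Take $Q=\gamma\Pi_0-\Pi_1$. By (12), $\bar V$ is a global minimizer, with value $0$. Since $Q\bar V=0$, we have $\bar S=Q$, which has index $k$.

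Choose an open ball $N$ around $\bar S$ in which every matrix has index at least $k$. By (11), there is $t_0<q_r^*$ such that $W$ is a negative field on $\mathcal L_t\setminus N$ for all $t\in[t_0,q_r^*]$. This proves (i).

For (ii), let $M\subset\mathcal L_t$ be compact and semialgebraic, with $\dim M<kr$. For all small $C\in\mathbb R^{n\times r}$ we have $S_-(W(S)+C)\ne0$ on the compact set $M\setminus N$. The matrices $C$ for which this expression vanishes at some $S\in M\cap N$ form a semialgebraic set of dimension at most $\dim M+nr-kr<nr$. Hence, for some $C$, it vanishes nowhere on $M$, and $M$ is not essential. □

## 6 Finite certificates below the Barvinok–Pataki bound

We have $k\le1$ exactly when $n\le r(r+5)/2$. Let $\widehat r$ be the largest integer with $\widehat r(\widehat r+1)/2\le n$. For $n\geq3$, this range includes $r=\widehat r-1$ unless $n+1$ or $n+2$ is a triangular number. In this range the certificates have a simple finite form.

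By a *simplex* of $\mathbb{RP}^{n-1}$ we mean the set of lines through the convex hull of linearly independent vectors $\ell_0,\dots,\ell_r$. A simplicial $r$-cycle mod $2$ is *nontrivial* if it is homologous to $\mathbb{RP}^r$. Equivalently, it meets a generic projective subspace of codimension $r$ an odd number of times.

**Definition 2 (Finite certificate)** *A* finite certificate *for the bound $t$ is a nontrivial $r$-cycle together with, for each of its simplices, vectors $\lambda,a\in\mathbb R^n$ such that*
$$-e^T\lambda=t,\qquad Q+\Lambda+a\ell_j^T+\ell_ja^T\succeq0\quad(j=0,\dots,r).\tag{13}$$

Checking a certificate requires only a boundary computation mod $2$, an intersection count and the conditions (13). The cycle has dimension $r$, although Problem (1) has $nr$ variables.

**Proposition 6** *Let $r<n$. If a finite certificate for $t$ exists, then $t\le q_r^*$. If in addition $n\le r(r+5)/2$, a finite certificate exists for every $t<q_r^*$.*

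*Proof.* Let $w$ generate $H^1(\mathbb{RP}^{n-1})$. A cycle is nontrivial exactly when $w^r$ is nonzero on it.

Let $V$ be feasible. The class $w^r$ vanishes on the set of lines where $V^T\ell\ne0$. So some simplex of the certificate contains a convex combination $\ell$ of its vertices with $V^T\ell=0$. Take the same combination of the inequalities (13), and pair it with $VV^T$. This gives $\langle Q,VV^T\rangle\ge t$.

For the converse, put $\delta=(q_r^*-t)/n$. If $q_r^*=z^*$, take any nontrivial cycle, $a=0$, and an optimal SDP multiplier increased by $\delta e$.

Otherwise, let $M\subset\mathcal L_{q_r^*}$ be given by Theorem 2. No matrix of $M$ is positive semidefinite, so each has index one. Let $J\subset\mathbb{RP}^{n-1}$ be the compact set of their negative eigenlines. By Proposition 2(iv), $w^r$ is nonzero on every open neighbourhood of $J$. Thus, for each $\eta>0$, there is a nontrivial simplicial cycle with the following property: the vertices $\ell_j$ of each simplex lie within $\eta$ of a common unit negative eigenvector $\ell$ of some $S\in M$.

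Let $-\mu$ be the corresponding eigenvalue, and put $a=\mu\ell/2$. Since $S+\mu\ell\ell^T\succeq0$, we have
$$S+\delta I+a\ell_j^T+\ell_ja^T\succeq(\delta-\mu\eta)I .$$
The numbers $\mu$ are bounded on $M$, and $S+\delta I\in\mathcal L_t$. Hence (13) holds for small $\eta$. □

The proof gives no bound on the number of simplices. We do not know whether the cycle can always be taken to be a projective subspace.
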